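# A Short Proof That Competition Alleviates Present Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saraf, Karlin and Morgenstern study two naive agents with present bias $b$ who race through a task graph with nonnegative edge costs. Their main theorem concerns graphs with a *dominant* path, that is, a cheapest path that is also uniquely quickest. If $M$ is the largest edge cost on that path, then any reward of at least $2bM$ makes the path a Nash equilibrium. We prove this with one chain of inequalities between whole paths, without determining what an agent intends to do after any move. The proof needs only a reward of $2(b-1)M$, provided indifferent agents stay on the path, and this bound is the best possible in terms of $b$ and $M$. The same viewpoint simplifies their algorithm for the minimum reward that supports an arbitrary given path.

## 1 Introduction

A present biased person gives extra weight to effort that must be spent today. Such a person may make a sensible plan, put off its first hard step, and then put it off again tomorrow. Kleinberg and Oren [2014] model this behavior as a walk through a graph of subtasks, in which the agent inflates the cost of the next edge and replans after every step. The resulting walk can be exponentially more expensive than the cheapest one.

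Saraf, Karlin and Morgenstern [2020] showed that a rival can prevent this. If the uniquely quickest way to finish is also a cheapest way, a modest prize for finishing first creates an equilibrium in which both agents behave optimally.

We give a simpler proof of their theorem. The idea is to read present bias as a *surcharge* on a complete path from start to finish. The surcharge is never negative, and on the desired path it is at most $(b-1)M$. A share of the prize that covers this amount therefore keeps the desired path ahead of all alternatives at once.

### 1.1 Prior Work

The model and the theorem are due to Saraf et al. [2020, Theorem 2], and theirs is the only earlier proof we know. It is elementary and works edge by edge, in three stages:

1. It finds the agent's intended continuation after each possible move, using the optimality of suffixes of the dominant path.
2. It expresses perceived costs through distances to the sink, which gives a constraint on the reward for each deviating edge.
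3. It bounds these constraints using the shortest-path inequality for those distances.

Our proof needs none of these stages. It does keep their observation that any deviation forfeits the prize. The improvement from $b$ to $b-1$ is a by-product, and can also be obtained by tightening their final estimate.

We borrow two further ingredients. Letting the agent minimize over paths and then take one step is the original formulation of Kleinberg and Oren [2014, Section 2]. The extra cost $(b-1)c$ of acting today appears in their account of an example of Akerlof [1991].

In a different model, Brocas and Carrillo [2001] had already shown that competition can reduce procrastination. Later work on task graphs steers agents by other means, such as splitting tasks into chunks [Halpern and Saraf, 2023] or modifying the graph [Belova et al., 2026].

### 1.2 The Model

A *task graph* is a finite directed acyclic graph $G=(V,E)$ with source $s$, sink $t\ne s$, and edge costs $c(e)\ge 0$. We discard vertices that lie on no $s$–$t$ path. The *cost* $c(P)$ of a path is the sum of its edge costs, and its *length* is its number of edges. An $s$–$t$ path $O$ is *dominant* if every other $s$–$t$ path is strictly longer than $O$ and costs at least $c(O)$.

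Two agents with bias $b\ge1$ travel from $s$ to $t$, competing for a reward $r\ge0$. Fix the opponent's path. An $s$–$t$ path $P$ then earns $R(P)=r$ if it is shorter than the opponent's, $R(P)=r/2$ if it is equally long, and $R(P)=0$ if it is longer.

The agents are *naive*: they expect to be unbiased from the next step on. An agent who has reached $u\neq t$ along a path $H$ perceives the cost of the edge $e=(u,v)$ to be

$$
C(e)=b\,c(e)+\min_{S:\,v\to t}\bigl(c(S)-R(HeS)\bigr), \tag{1}
$$

where $S$ ranges over $v$–$t$ paths and $HeS$ denotes concatenation. A *best move* is an edge out of $u$ that minimizes $C$.

There is a *Nash equilibrium on* $Q$ if, when the opponent takes $Q$, each edge of $Q$ is a best move for an agent who has followed $Q$ so far. Thus an indifferent agent stays on $Q$, as in the original proof.

### 1.3 Summary of Results

Section 2 proves the main theorem: if $O$ is dominant and $M=\max_{e\in O}c(e)$, every reward $r\ge2(b-1)M$ gives a Nash equilibrium on $O$. We warm up with a three-vertex graph on which this bound is exact. The proof itself is in Section 2.2 and uses only the definitions above. We then extend it to more agents and to a uniquely quickest path that need not be cheapest.

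Section 3 drops the assumption of dominance. For any $s$–$t$ path $Q$ of length $k$, we find all rewards that give a Nash equilibrium on $Q$ in $O(k|E|)$ arithmetic operations.

## 2 Nash Equilibria on a Dominant Path

### 2.1 A Single Chance to Procrastinate

One opportunity to delay is enough to show how large the reward may have to be.

**Proposition 1.** *For all $b\ge1$ and $M\ge0$, some task graph has a dominant path with largest edge cost $M$ on which there is a Nash equilibrium if and only if $r\ge2(b-1)M$.*

*Proof.* Take three edges, with $c(s,t)=M$, $c(s,v)=0$ and $c(v,t)=M$. The direct path is dominant. If the opponent takes it, then $C(s,t)=bM-r/2$ and $C(s,v)=M$. So $(s,t)$ is a best move exactly when $r\ge2(b-1)M$. ∎

### 2.2 All Graphs with a Dominant Path

No graph requires more than this example. Consider an agent who has traveled along $H$. A *plan* is a complete $s$–$t$ path $P=HeS$ that extends $H$. We call $e$ its *next edge*, and define its *score* as

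$$
\sigma(P)=c(P)-R(P)+(b-1)\,c(e).
$$

This is the true net cost of $P$ plus a nonnegative surcharge. It exceeds the quantity $b\,c(e)+c(S)-R(HeS)$ in (1) by $c(H)$, which is the same for all plans. Hence *the best moves are exactly the next edges of the plans of minimum score*.

**Theorem 1.** *Let $O$ be a dominant path in a task graph, and let $M=\max_{e\in O}c(e)$. For two naive agents with bias $b\ge 1$, every reward $r\ge2(b-1)M$ gives a Nash equilibrium on $O$. In particular, so does every $r\ge2bM$.*

*Proof.* Suppose that the opponent takes $O$ and that the agent has followed $O$ so far. Then $O$ is a plan, and it earns $r/2$. Any other plan $P$ is longer and earns nothing. Therefore

$$
\sigma(O)\;\le\;c(O)-\frac r2+(b-1)M\;\le\;c(O)\;\le\;c(P)\;\le\;\sigma(P),
$$

so the next edge of $O$ is a best move. ∎

If $r>2(b-1)M$, the second inequality is strict, and the agent follows $O$ however they break ties. This covers every positive reward in the original range $r\ge 2bM$.

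### 2.3 More Competitors and Costlier Paths

The proof uses only the margin by which an *unbiased* agent prefers $O$ to every other path. It therefore extends directly. Following Saraf et al. [2020, Section 3.3], let $m\ge2$ agents compete, with the earliest finishers sharing the reward equally. Equilibrium on $Q$ is defined as before, with all opponents taking $Q$.

**Proposition 2.** *Let $Q$ be the uniquely quickest $s$–$t$ path, let $M=\max_{e\in Q}c(e)$, and let $c_{\min}$ be the least cost of an $s$–$t$ path. For $m$ naive agents with biases in $[1,b]$, there is a Nash equilibrium on $Q$ whenever*

$$
r/m\;\ge\;c(Q)-c_{\min}+(b-1)M.
$$

*Proof.* Fix an agent who has followed $Q$ so far, and score plans using that agent's own bias. The plan $Q$ earns $r/m$ and any other plan $P$ earns nothing, so

$$
\sigma(Q)\le c(Q)-r/m+(b-1)M\le c_{\min}\le c(P)\le\sigma(P). \qquad ∎
$$

## 3 Nash Equilibria on Arbitrary Paths

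We return to two agents with bias $b$. Saraf et al. [2020, Theorem 3] compute, in polynomial time, the minimum reward that supports a given path $Q$. They compare each edge of $Q$ with each alternative edge by overlaying two piecewise linear functions of $r$ and solving an inequality on every piece.

These overlays can be avoided. Among plans with the same outcome (losing, tying or winning), the ranking by score does not depend on $r$. We can therefore find the best next edges for each outcome in advance, and the reward only selects the outcome. We then intersect parameter intervals along the path, as Kleinberg and Oren [2014, Section 4] do for the bias and Saraf et al. do for the reward.

**Theorem 2.** *Let $Q$ be an $s$–$t$ path of length $k$ in a task graph. For two naive agents with bias $b\ge 1$, the rewards giving a Nash equilibrium on $Q$ form a union of $O(k)$ closed intervals. In $O(k|E|)$ arithmetic operations and comparisons, one can compute this set, and hence find its minimum or report that it is empty.*

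*Proof.* Let the opponent take $Q$, whose edges are $e_1,\dots,e_k$. Number the outcomes lose, tie and win as $j=0,1,2$, so that outcome $j$ pays $jr/2$.

Let $D_j(v,\tau)$ be the least cost of finishing with outcome $j$ from vertex $v$ at time $\tau$, or $\infty$ if this is impossible. All times after $k$ are equivalent, so it suffices to take $1\le\tau\le k+1$. The value $D_j(t,\tau)$ is $0$ if arriving at time $\tau$ gives outcome $j$, and is $\infty$ otherwise. For $v\ne t$,

$$
D_j(v,\tau)=\min_{(v,w)\in E}\Bigl(c(v,w)+D_j\bigl(w,\min(\tau+1,k+1)\bigr)\Bigr).
$$

Filling this table in reverse topological order takes $O(k|E|)$ operations.

Suppose the agent has followed $Q$ to the tail $u$ of $e_i$. For each edge $e=(u,v)$, put

$$
a_{ij}(e)=b\,c(e)+D_j(v,i),\qquad a_{ij}=\min_{e\text{ out of }u} a_{ij}(e).
$$

These numbers do not depend on $r$, and (1) gives $C(e)=\min_j\bigl(a_{ij}(e)-jr/2\bigr)$. When $a_{ij}$ is finite, define

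$$
I_{ij}=\{r\ge0:\ a_{ij}-jr/2\le a_{ih}-hr/2\ \text{ for } h=0,1,2\},
$$

and otherwise let $I_{ij}=\emptyset$. Each $I_{ij}$ is a closed interval, possibly empty or unbounded. All of them can be computed from the table in $O(|E|)$ operations.

A pair $(e,j)$ minimizes $a_{ij}(e)-jr/2$ exactly when $a_{ij}(e)=a_{ij}$ and $r\in I_{ij}$. So $e$ is a best move exactly when $r$ lies in

$$
F_i(e)=\bigcup_{j:\ a_{ij}(e)=a_{ij}}I_{ij}.
$$

The required set of rewards is therefore the closed set $\bigcap_{i=1}^kF_i(e_i)$.

The endpoints of the $3k$ intervals $I_{ij}$ cut $[0,\infty)$ into $O(k)$ points and open intervals, and membership in the required set is constant on each of these pieces. Testing one reward from each piece takes $O(k^2)$ operations in total, and $k\le|E|$. ∎

The pseudocode of Saraf et al. tests for strict preference, under which a minimum reward need not exist. The proof also computes the feasible set for that convention: remove from $[0,\infty)$ every $I_{ij}$ for which $a_{ij}$ is attained by an edge other than $e_i$.

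## 4 Conclusion

Present bias adds at most $(b-1)M$ to the score of a path whose edges cost at most $M$, and it lowers the score of no path. Competition gives a dominant path a margin of at least $r/2$ over every alternative. Comparing these two numbers proves the theorem of Saraf, Karlin and Morgenstern with the optimal constant.

Like the original theorem, ours shows that a good equilibrium exists and does not exclude others. We have also not revisited their Bayes–Nash equilibria for randomly drawn biases. Scores still make sense when $R$ is an expected reward, so they may be useful for studying that setting on general graphs.
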